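\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\defeq}{\coloneqq}
\newcommand{\Hm}{\mathrm{H}}
\newcommand{\rep}{\mathrm{rep}}

\title{The FedQHD Federation Gap: A Two-Step Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated $Q$-learning with heterogeneous encoders can be done in closed form: in FedQHD
\citep{hou2026}, each client fits averaged $Q$-values on shared anchor states by ridge
regression. The main guarantee is a three-term pointwise bound on the \emph{federation gap},
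derived from principal angles, an auxiliary predictor and a kernel form of the ridge
solution. We replace that derivation by two steps: a triangle inequality at the anchors and
one inner product with the normal equations. For real encoders whose anchor matrix has full
column rank, we obtain the bound without its first term and without its angles. For any rank
and for real or complex encoders, we obtain the bound with its original constants once the
part of the oracle that the anchor labels miss is counted as representation error. The
original proof invokes such a convention without quantifying it, and one is necessary. If
representation error means only the distance to $Q^*$, the printed statement is false, as we
show with a two-feature example.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Agents in federated reinforcement learning (RL) pool what they have learned while keeping
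their trajectories private. When they encode states differently, their weights cannot be
averaged, but their predictions can. FedQHD \citep{hou2026} averages predictions on a common
set of anchor states and lets each client fit the average with one ridge solve.

The main theorem of \citet[Theorem~2]{hou2026} bounds the difference between this fit and the
client's best approximation to the optimal value function $Q^*$. Its proof passes through two
intermediate predictors, the mean of the clients' oracles and a ridge fit to the client's own
oracle, and estimates each resulting difference by a separate argument. One of these
arguments discards the oracle weights that lie in the null space of the anchor matrix,
attributing their effect to a representation error that is never defined.

We compare the fitted weights with the oracle weights directly. Their difference satisfies a
linear equation, and pairing that equation with the difference bounds the teacher mismatch
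and the ridge bias together. The null-space component is carried along exactly.

The paper makes three contributions:
\begin{itemize}
  \item \textbf{A two-step proof.} Theorem~\ref{thm:main} locates the gap for every rank,
  both scalar fields and every $\lambda\ge0$. Its proof uses no auxiliary lemma.
  \item \textbf{The three-term bound, sharpened.} Corollary~\ref{cor:three} reads off the
  inequality of Hou et al.\ with the same constants. For real encoders at full column rank,
  the first term and all principal angles can be deleted.
  \item \textbf{A necessary correction.} We do not prove the printed statement with no
  condition on the discarded component, because Proposition~\ref{prop:counter} refutes it.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{The original analysis.}
The only earlier argument for the bound that we know is that of \citet{hou2026}. It uses a
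lemma on principal angles, a theorem on invisible projection residuals, the Woodbury identity,
a Cauchy--Schwarz inequality weighted by a pseudoinverse, and two spectral estimates. We keep
two of its ideas: comparing oracles through $Q^*$, and splitting the oracle weights along the
null space of the anchor matrix.

\paragraph{Ridge regression with bounded label errors.}
Testing an equation against its own solution is the classical energy method, and error bounds
for Tikhonov regularization are textbook material \citep{engl1996}.
\citet[proof of Theorem~2]{abbasi2011} test the ridge error against itself to bound it in the
norm that we use. The cost $\sqrt m\,\varepsilon$ of $m$ label errors of size $\varepsilon$
appears in \citet[Lemma~8]{zanette2020}, proved there by a singular value decomposition, and
in kernel form in \citet[Lemma~2]{bogunovic2021}. \citet[Theorem~1]{maddalena2021} bound the
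pointwise error of kernel ridge regression by a noise term, a regularization term and a
power-function term. The last plays the role of our null-space residual.

\paragraph{Positioning of this work.}
We claim no novelty for the energy method or for ridge estimates of this kind. Our point is
that one such estimate, proved here from scratch, replaces all the tools of the original
analysis listed above and shows what the statement omits.

\section{Preliminaries}
\label{sec:prelim}

Let $Q^*:\mathcal S\times\mathcal A\to\mathbb R$ be the optimal action-value function of a
discounted Markov decision process with finitely many actions. There are $N$ clients, with
weights $\pi_j\ge0$ summing to one. Client $j$ has an encoder
$\Phi_j:\mathcal S\to\mathbb K^{D_j}$, where $\mathbb K\in\{\mathbb R,\mathbb C\}$, and
represents the value of each action by an element of
$\mathcal F_j=\{s\mapsto\Re\langle\Phi_j(s),v\rangle : v\in\mathbb K^{D_j}\}$. Here
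$\langle u,v\rangle=u^{\Hm}v$, and $\|\cdot\|$ is the Euclidean norm. The \emph{oracle}
$\hat Q_j$ is a best such approximation to $Q^*$ in $L^2(\mu)$, for a fixed distribution
$\mu$ on $\mathcal S\times\mathcal A$. Its weight matrix is
$\hat W_j\in\mathbb K^{D_j\times|\mathcal A|}$.

The hypotheses of Hou et al.\ are the following.

\begin{assumption}[Boundedness]
\label{as:bounded}
Every encoder satisfies $\|\Phi_j(s)\|\le1$. The spaces $\mathcal F_j$ and the functions
$Q^*(\cdot,a)$ lie in the separable reproducing kernel Hilbert space $\mathcal H$ of a
continuous kernel with $\kappa(s,s)\le1$, and $\|Q^*(\cdot,a)\|_{\mathcal H}\le B$.
\end{assumption}

\begin{assumption}[Sampling]
\label{as:sampling}
Each client has a state distribution $\nu_j$ with
$\mathbb E_{\nu_j}[\Phi_j\Phi_j^{\Hm}]\succ0$. The anchors $s_1,\dots,s_m$ are independent
samples from a distribution $\nu_{\mathrm{ref}}$ that is absolutely continuous with respect
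to every $\nu_j$. The ridge parameter $\lambda$ is positive.
\end{assumption}

Our upper bounds do not use Assumption~\ref{as:sampling}. Our counterexample satisfies both.

\section{Problem Formulation}
\label{sec:problem}

\paragraph{Anchor-based compilation.}
Fix a client $i$ and an action $a$, and let $\hat w$ be column $a$ of $\hat W_i$. Let
$X\in\mathbb K^{m\times D_i}$ have rows $\Phi_i(s_\ell)^{\Hm}$.\footnote{Hou et al.\ print a
transpose here. Their formulas for the Gram matrix and for the anchor predictions use the
conjugate transpose.} We assume $X\ne0$, so that $G=XX^{\Hm}$ has a smallest positive
eigenvalue $\gamma_i$. As in the original proof, the teacher $y\in\mathbb R^m$ averages the
oracles:
\[
  y_\ell=\sum_j\pi_j\hat Q_j(s_\ell,a).
\]
The compiled weight vector $w$ is determined by the normal equations
\begin{equation}
\label{eq:normal}
  (X^{\Hm}X+\lambda I)\,w=X^{\Hm}y,
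  \qquad w\in V\defeq\operatorname{col}(X^{\Hm})=(\ker X)^\perp .
\end{equation}
For $\lambda>0$ the condition $w\in V$ is automatic, since $\lambda w=X^{\Hm}(y-Xw)$. For
$\lambda=0$ it selects the solution of least norm. The federation gap is
$\Delta_i(s,a)=\Re\langle\Phi_i(s),\hat w-w\rangle$.

\paragraph{The three-term bound.}
Let $\theta_{ij}\in[0,\pi/2]$ be the largest principal angle between $\mathcal F_i$ and
$\mathcal F_j$, and put
$\bar h_i=\sum_{j\ne i}\pi_j(2B\sin\theta_{ij}+\varepsilon_i^{\rep}+\varepsilon_j^{\rep})$.
Theorem~2 of Hou et al.\ asserts that
\begin{equation}
\label{eq:hou}
  |\Delta_i(s,a)|\;\le\;
  \underbrace{\bar h_i}_{\text{(I)}}
  +\underbrace{\frac{\sqrt m}{\sqrt{\gamma_i+\lambda}}\,\bar h_i}_{\text{(II)}}
  +\underbrace{\frac{\lambda}{\gamma_i+\lambda}\,\|\hat W_i\|_F}_{\text{(III)}} .
\end{equation}

\paragraph{Representation error.}
Hou et al.\ do not define $\varepsilon_j^{\rep}$, but their proofs use it in two ways. The
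proof of their Lemma~1 uses
$\|\hat Q_j(\cdot,a)-Q^*(\cdot,a)\|_{\mathcal H}\le\varepsilon_j^{\rep}$, which we assume
throughout. Step~1 of the proof of their Theorem~2 also lets $\varepsilon_i^{\rep}$ absorb a
null-space residual, which we quantify in Sec.~\ref{sec:three}. We work with the pointwise
errors
\[
  \varepsilon_j\defeq\sup_s|\hat Q_j(s,a)-Q^*(s,a)|,
  \qquad
  h_i\defeq\sum_{j\ne i}\pi_j(\varepsilon_i+\varepsilon_j).
\]
Since $|f(s)|\le\sqrt{\kappa(s,s)}\,\|f\|_{\mathcal H}$, we have
$\varepsilon_j\le\varepsilon_j^{\rep}$, and so
\begin{equation}
\label{eq:compare}
  \bar h_i\;\ge\;h_i+(1-\pi_i)(\varepsilon_i^{\rep}-\varepsilon_i)\;\ge\;h_i .
\end{equation}

\section{Theoretical Analysis}
\label{sec:theory}

We first estimate the gap, then deduce \eqref{eq:hou}, and finally show why a condition on
the residuals is needed. Like the original theorem, these results concern a single
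compilation step.

\subsection{A Direct Estimate of the Federation Gap}

Write $\hat w=\hat w^{\parallel}+\hat w^{\perp}$ with $\hat w^{\parallel}\in V$ and
$X\hat w^{\perp}=0$. The labels $\Re(X\hat w)$ that client $i$ uploads omit two things: the
component $\hat w^\perp$ and the imaginary part of $X\hat w$. We measure them by the
\emph{residuals}
\[
  \rho(s)\defeq\Re\langle\Phi_i(s),\hat w^{\perp}\rangle,
  \qquad
  \eta\defeq\|\Im(X\hat w)\|_\infty .
\]
For real encoders, $\eta=0$. If $X$ has full column rank, $\rho=0$.

\begin{theorem}[Direct gap estimate]
\label{thm:main}
Under Assumption~\ref{as:bounded}, for every state $s$ and every $\lambda\ge0$,
\[
  |\Delta_i(s,a)-\rho(s)|\;\le\;
  \underbrace{\frac{\sqrt m}{\sqrt{\gamma_i+\lambda}}\,(h_i+\eta)}_{\textup{teacher mismatch}}
  +\underbrace{\frac{\lambda}{\gamma_i+\lambda}\,\|\hat W_i\|_F}_{\textup{ridge bias}} .
\]
\end{theorem}

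\begin{proof}
The two steps are given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
If the clients upload trained predictors that differ from their oracles by at most $\delta_j$
at the anchors, each $y_\ell$ moves by at most $\sum_j\pi_j\delta_j$. The same proof then
applies with this sum added to $h_i$.
\end{remark}

\subsection{Recovering the Three-Term Bound}
\label{sec:three}

The right side of Theorem~\ref{thm:main} corresponds to Terms~(II) and~(III). This leaves
Term~(I) free to pay for $\rho(s)$.

\begin{corollary}[The bound of Hou et al.]
\label{cor:three}
Under Assumption~\ref{as:bounded}, inequality \eqref{eq:hou} holds at $(s,a)$, for every
$\lambda\ge0$, in each of the following cases.
\begin{enumerate}
  \item[(a)] \textup{(Small residual)} $\eta=0$ and $|\rho(s)|\le\bar h_i$.
  \item[(b)] \textup{(Absorbed residuals; any rank, either field)}
  $(1-\pi_i)(\varepsilon_i^{\rep}-\varepsilon_i)\ge\max\{|\rho(s)|,\eta\}$.
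\end{enumerate}
If $\rho(s)=\eta=0$, then \eqref{eq:hou} holds with Term~\textup{(I)} deleted and with $h_i$
in place of $\bar h_i$.
\end{corollary}

\begin{proof}
In both cases \eqref{eq:compare} shows that $|\rho(s)|$ and $h_i+\eta$ are at most
$\bar h_i$. Substitute these bounds into Theorem~\ref{thm:main}. The last claim is
Theorem~\ref{thm:main} itself.
\end{proof}

The last claim covers real encoders at full column rank, the well-conditioned regime that
Hou et al.\ emphasize. It also covers real encoders at \emph{every} rank when $\mu$ is
supported on the anchors, as in their implementation, and $\hat w$ is the oracle of least
norm. Indeed, the loss then depends on the weights only through $X\hat w$, so
$\hat w^\perp=0$.

Case~(b) makes the absorption in the original proof precise. The factor $1-\pi_i$ is the
coefficient of $\varepsilon_i^{\rep}$ in $\bar h_i$.

\subsection{Necessity of the Residuals}

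\begin{proposition}[Counterexample]
\label{prop:counter}
For all $N,m\ge1$, all weights $\pi$ and all $0<\lambda\le m$, there is an instance
satisfying Assumptions~\ref{as:bounded} and~\ref{as:sampling} in which $\hat Q_j=Q^*$ for
every $j$, and \eqref{eq:hou} with $\varepsilon_j^{\rep}=0$ fails almost surely. One may take
$\mathbb K=\mathbb R$ and $D_j=2$. One may instead take $\mathbb K=\mathbb C$ and $D_j=1$,
with $X$ of full column rank.
\end{proposition}

\begin{proof}
The instance is constructed in Appendix~\ref{app:counter}.
\end{proof}

The real instance has $\eta=0$ and the complex instance has $\rho=0$, so neither residual can
be ignored. For $N=1$ the sum defining $\bar h_i$ is empty, and no choice of
$\varepsilon_i^{\rep}$ repairs the inequality.

\begin{remark}
Both residuals are lost in Step~1 of the original proof. That step applies the invisibility
theorem to $\hat w^\perp$, although the theorem concerns labels in $\ker X^{\Hm}$ and not
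weights in $\ker X$. It also identifies $\Re(X\hat w)$ with $X\hat w$, which amounts to
assuming $\eta=0$.
\end{remark}

The most literal form of absorption adds $|\rho(s)|$ to $\varepsilon_i$ with no rescaling.
The following supplement, which is not needed above, determines the weights for which this
suffices. They include uniform weights on two or more clients.

\begin{proposition}[Unscaled absorption]
\label{prop:half}
Suppose that Assumption~\ref{as:bounded} holds, $\eta=0$ and
$\varepsilon_i^{\rep}\ge\varepsilon_i+|\rho(s)|$. Then \eqref{eq:hou} holds at $(s,a)$ if
$\pi_i\le\frac12$. For every $\pi_i>\frac12$ it can fail.
\end{proposition}

\begin{proof}
Both claims are verified in Appendix~\ref{app:half}.
\end{proof}

\section{Conclusion}

The federation gap bound follows from a triangle inequality and the normal equations. For
real encoders, the gap equals the part of the oracle that the anchors cannot see, up to a
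teacher mismatch and a ridge bias. When that part vanishes, the original bound holds without
its first term or its angles. Otherwise the bound holds once the residuals are charged to the
representation error, and it can fail if they are not.

\begin{thebibliography}{9}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Bogunovic and Krause(2021)]{bogunovic2021}
I.~Bogunovic and A.~Krause.
Misspecified Gaussian process bandit optimization.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2111.05008.

\bibitem[Engl et~al.(1996)]{engl1996}
H.~W. Engl, M.~Hanke, and A.~Neubauer.
\emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem[Hou et~al.(2026)]{hou2026}
Y.~Hou, Y.~Chen, Z.~Zou, C.~Yeung, Mohsen Imani, T.~Lan, and Mahdi Imani.
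FedQHD: Closed-form function-space federated reinforcement learning.
arXiv:2605.29002, 2026.

\bibitem[Maddalena et~al.(2021)]{maddalena2021}
E.~T. Maddalena, P.~Scharnhorst, and C.~N. Jones.
Deterministic error bounds for kernel-based learning techniques under bounded noise.
\emph{Automatica}, 134, 2021. arXiv:2008.04005.

\bibitem[Zanette et~al.(2020)]{zanette2020}
A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill.
Learning near optimal policies with low inherent Bellman error.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2003.00153.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $e=X\hat w-y$ and $u=\hat w^{\parallel}-w\in V$. Then
$|\Delta_i(s,a)-\rho(s)|=|\Re\langle\Phi_i(s),u\rangle|\le\|u\|$, so it suffices to bound
$\|u\|$.

\subsection*{Step 1: Compare the oracles at the anchors}
We have $\Re e_\ell=\sum_{j\ne i}\pi_j(\hat Q_i-\hat Q_j)(s_\ell,a)$. The triangle inequality
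through $Q^*$ gives $|\Re e_\ell|\le h_i$, and $|\Im e_\ell|\le\eta$ because $y$ is real.
Hence $\|e\|\le\sqrt m\,(h_i+\eta)$.

\subsection*{Step 2: Pair the normal equations with the error}
Let $E=(\|Xu\|^2+\lambda\|u\|^2)^{1/2}$. Writing $u=X^{\Hm}z$ gives
$\|Xu\|^2=z^{\Hm}G^2z\ge\gamma_i\,z^{\Hm}Gz=\gamma_i\|u\|^2$, so
$\|u\|\le E/\sqrt{\gamma_i+\lambda}$.

Since $X\hat w^\parallel=X\hat w$, equation \eqref{eq:normal} reads
$(X^{\Hm}X+\lambda I)u=X^{\Hm}e+\lambda\hat w^{\parallel}$. Its inner product with $u$ is
\[
  E^2=\langle Xu,e\rangle+\lambda\langle u,\hat w^{\parallel}\rangle
  \le E\,\|e\|+\frac{\lambda E}{\sqrt{\gamma_i+\lambda}}\,\|\hat w^{\parallel}\| .
\]
Cancelling $E$ (if $E=0$ then $u=0$) yields
\begin{equation}
\label{eq:u}
  \|u\|\le\frac{\|e\|}{\sqrt{\gamma_i+\lambda}}
  +\frac{\lambda}{\gamma_i+\lambda}\,\|\hat w^{\parallel}\| .
\end{equation}
Step~1 and $\|\hat w^\parallel\|\le\|\hat W_i\|_F$ finish the proof. \qed

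\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\textbf{Real encoders.}
Take $\mathcal S=[-1,1]$, one action, any transitions, discount $\frac12$ and constant reward
$\frac12$, so that $Q^*\equiv1$. With $s_+=\max(s,0)$, let
\[
  \Phi_1(s)=(1-s_+,\;s_+)^\top,
  \qquad
  \Phi_j(s)=\tfrac1{\sqrt2}\,(1,\;s_+)^\top\quad(j\ge2).
\]
These vectors have norm at most one. Every $\mathcal F_j$ equals
$\operatorname{span}\{1,s_+\}$, which is the space $\mathcal H$ of the kernel
$\kappa(s,s')=\Phi_1(s)^\top\Phi_1(s')$. Thus Assumption~\ref{as:bounded} holds with
$B=\sqrt2$. Let $\mu$ and every $\nu_j$ be uniform on $[-1,1]$, and let $\nu_{\mathrm{ref}}$
be uniform on $[-1,0]$. Assumption~\ref{as:sampling} holds because $1$ and $s_+$ are linearly
independent in $L^2[-1,1]$. All oracles equal $Q^*$ and all angles vanish, so
$\varepsilon_j^{\rep}=0$ gives $\bar h_1=0$.

For $i=1$ we have $\hat w=(1,1)^\top$ and $y_\ell=1$. Almost surely every row of $X$ is
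$(1,0)$. Then $\gamma_1=m$ and $w=(m/(m+\lambda),\,0)^\top$. At $s=1$,
\[
  \Delta_1(1,a)=1,
  \qquad\text{whereas the right side of \eqref{eq:hou} is }
  \frac{\sqrt2\,\lambda}{m+\lambda}\le\frac1{\sqrt2}.
\]
If one prefers $\nu_{\mathrm{ref}}=\nu_j$, the same failure occurs on an event of probability
$2^{-m}$.

\medskip\noindent
\textbf{Complex encoders.}
Identify $(x_1,x_2)\in\mathbb R^2$ with $x_1+\mathrm ix_2\in\mathbb C$. The function classes
and oracles are unchanged, and both assumptions hold with the same kernel. Now $X$ is a single
column of ones, $\gamma_1=m$, $\hat w=1+\mathrm i$ and $w=m/(m+\lambda)$. Since
$\Phi_1(1)=\mathrm i$, both sides of \eqref{eq:hou} take the same values as before. \qed

\section{Proof of Proposition~\ref{prop:half}}
\label{app:half}

\textbf{The case $\pi_i\le\frac12$.}
Put $A=\sqrt{m/(\gamma_i+\lambda)}$ and $t=\lambda/(\gamma_i+\lambda)$. Split
$\Phi_i(s)=\phi^\parallel+\phi^\perp$ along $V$ and $\ker X$. By Cauchy--Schwarz,
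\[
  |\rho(s)|+\|\phi^\parallel\|\,\|\hat w^\parallel\|
  \le\|\phi^\perp\|\,\|\hat w^\perp\|+\|\phi^\parallel\|\,\|\hat w^\parallel\|
  \le\|\hat w\| .
\]
Since $u\in V$, this inequality, \eqref{eq:u} and $\|e\|\le\sqrt m\,h_i$ give
\[
  |\Delta_i(s,a)|\le|\rho(s)|+\|\phi^\parallel\|\,\|u\|
  \le(1-t)\,|\rho(s)|+Ah_i+t\,\|\hat W_i\|_F .
\]
From $\gamma_i\le\operatorname{tr}G\le m$ we get $1-t\le\min\{1,A^2\}\le(1+A)/2$. By
\eqref{eq:compare}, $\bar h_i\ge h_i+|\rho(s)|/2$. The first two terms on the right therefore
sum to at most $(1+A)\bar h_i$, which proves \eqref{eq:hou}.

\medskip\noindent
\textbf{The case $\pi_i>\frac12$.}
In the real instance of Appendix~\ref{app:counter}, client $1$ has $\rho(s)=s_+\le1$. Every
other client has oracle weights $(\sqrt2,0)^\top$ and zero residual. Take
$\varepsilon_1^{\rep}=1$ and $\varepsilon_j^{\rep}=0$ for $j\ge2$, so that
$\bar h_1=1-\pi_1$. As $\lambda\downarrow0$, the right side of \eqref{eq:hou} tends to
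$2(1-\pi_1)<1$, while $\Delta_1(1,a)=1$. \qed

\end{document}
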